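# Global Consistency of Stochastic EM and StoNet Training via an Exact Stationary Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic EM fits a latent variable model by alternately imputing the latent variables and refitting on the completed data. Its penalized form underlies the theory of sparse stochastic neural networks (StoNets). Existing consistency results are local or assume that the EM map is a contraction, so they do not say which of several maxima the algorithm prefers in the long run. We settle the question of global consistency for exponential families with at least three support points. Stochastic EM is consistent for all affine submodels and all observation mechanisms if and only if the complete data are Gaussian with known covariance. For every other family, there is a correctly specified and identifiable problem in which the stationary law gives exponentially small mass to a neighborhood of the truth. We also show how to repair the algorithm in general latent variable models by one accept–reject step that uses only complete-data quantities. The adjusted algorithm has an explicit stationary law, and its error is controlled by that of the complete-data estimator at the true parameter. For StoNets of any depth, this gives high-dimensional consistency without contraction, identifiability or eigenvalue assumptions. In regular cases, it also gives honest confidence intervals.

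## 1 Introduction

Many statistical models would be easy to fit if their latent variables were observed. Stochastic EM (Celeux and Diebolt, 1985) exploits this by drawing the latent variables from their conditional law and then applying a complete-data estimator. With a penalized estimator, it is known as the imputation regularized-optimization (IRO) algorithm (Liang et al., 2018). Sun and Liang (2025) use it to carry sparse learning theory from linear models to deep networks. Once the latent variables of a StoNet are imputed, each neuron is a linear regression, and they build their uncertainty quantification on the consistency of the resulting iterates.

The passage from one regression to the whole algorithm rests on a strong condition. Assumption 5 of Sun and Liang (2025), following Liang et al. (2018), requires the EM map to be a contraction on the entire parameter space. This excludes every spurious stationary point of the likelihood. One might hope that the condition is only technical. The iterates form a Markov chain that forgets its initial value, and escape from poor local maxima is a classical motivation for the algorithm (Celeux et al., 1996). To our knowledge, however, it has not been known whether the stationary law favors the right maximum.

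This paper shows that in general it does not, and that the defect can be removed. The argument starts from an identity: stochastic EM is a Metropolis–Hastings algorithm with its rejection step left out, and the omitted acceptance ratio does not involve the intractable observed-data likelihood (Theorem 1). When the step is restored, accuracy of an estimator on complete data transfers to the observed data, from any initial value (Theorem 2). Among exponential families with at least three support points, only the Gaussian location family always allows the step to be omitted (Theorem 3). The stationary law also shows how to obtain confidence intervals from the iterates (Theorem 4).

**Related Works.** The results touch on four topics.

- *Stochastic EM.* Diebolt and Celeux (1993) studied the stationary law for a mixing proportion. Nielsen (2000) derived its normal limit under conditions that keep the chain near the maximum likelihood estimator. Stochastic approximation versions converge to stationary points (Delyon et al., 1999), and general statistical guarantees for EM rely on local contraction (Balakrishnan et al., 2017; Mallik, 2026). We allow any number of local maxima.
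- *Sampling with latent variables.* Data augmentation (Tanner and Wong, 1987) and its annealed versions (Doucet et al., 2002; Gaetan and Yao, 2003) have known target laws because they sample the parameter. Our algorithm keeps the estimation step, so its iterates can be ordinary Lasso solutions. The cancellation of the likelihood is in the spirit of the exchange algorithm (Murray et al., 2006).
- *Penalized likelihood.* Theorem 2 uses the coding argument of Barron and Cover (1991) and the randomized discretization of Barron et al. (2008). Pour and Ashtiani (2022) showed that noise between layers helps control the covering numbers of a network.
- *Metastability.* Theorem 3 compares escape costs in the manner of Freidlin and Wentzell (1998). The new ingredient is an exact expression for the difference in cost between a path and its reversal.

Section 2 reviews the model and the algorithm. Section 3 presents the main results, Section 4 gives an elementary example, and Section 5 concludes. All proofs are in the Appendix.

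## 2 StoNets and Stochastic EM

Let $(y_i,z_i)$, $i=1,\dots,n$, be independent, with $y=(y_i)$ observed and $z=(z_i)$ latent. Their joint density $p_\theta(y,z)$ is positive on a set that does not depend on $\theta$. The dominating measure for $z$, written $dz$, may depend on $y$. The true parameter is $\theta^*$. Given a finite penalty $\operatorname{pen}(\theta)$, put
$$
L(\theta)=\int p_\theta(y,z)\,dz,\qquad G(z,\theta)=p_\theta(y,z)e^{-\operatorname{pen}(\theta)},\qquad Q(\theta)=L(\theta)e^{-\operatorname{pen}(\theta)} .
$$
One iteration of *stochastic EM* draws $z$ from $p_\theta(\cdot\mid y)$ and replaces $\theta$ by a maximizer $\hat\theta(z)$ of $G(z,\cdot)$. We assume throughout that the draws are exact.

Since the parameter need not be identifiable, we measure error by the average Hellinger distance between the laws $L_{i,\theta}$ of the observations:
$$
h^2(\theta,\theta')=\frac1n\sum_{i=1}^n\Big(1-\int\sqrt{L_{i,\theta}L_{i,\theta'}}\Big),\qquad h(\theta)=h(\theta,\theta^*).
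$$
This is a pseudometric, and it satisfies the standard inequalities
$$
\int\sqrt{L(\theta)L(\theta')}\,dy\le e^{-nh^2(\theta,\theta')},\qquad 2nh^2(\theta,\theta')\le \mathrm{KL}(p_\theta\,\|\,p_{\theta'}). \tag{1}
$$

A StoNet (Liang et al., 2022) is a feedforward network with Gaussian noise added to every pre-activation. For a hidden or output neuron $v$, let $Y_v\in\mathbb R^n$ collect its pre-activations over the sample. Then
$$
Y_v=\sigma_v(\Phi_v\theta_v+e_v),\qquad e_v\sim N(0,I_n)\ \text{independently}. \tag{2}
$$
Here $\sigma_v>0$ is known, and $\theta_v$ is the vector of the bias and incoming weights divided by $\sigma_v$. The matrix $\Phi_v$ consists of a column of ones and either the inputs or the activations $\psi(Y_u)$ of the preceding layer.

We take $\psi$ measurable with $|\psi|\le1$. The inputs are i.i.d. from an arbitrary law on $[-1,1]^p$; for example, they may be rescaled features of a pre-trained network. The observation $y_i$ consists of the input and the response, and $z_i$ consists of the hidden pre-activations. We write $D$ for the dimension of $\theta$.

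## 3 Stochastic EM without Contraction

We derive the stationary law in Section 3.1 and prove its consistency in Section 3.2. Section 3.3 determines when the adjustment can be omitted, and Section 3.4 constructs confidence intervals.

### 3.1 The Adjusted IRO Algorithm

In the following algorithm, $\hat\theta(z)$ may be any measurable estimator computed from the completed data $(y,z)$. It need not maximize $G$.

> **Algorithm 1: Adjusted IRO**
>
> **Initialization:** From any parameter value, impute $z$ and set $\theta=\hat\theta(z)$.
>
> **Repeat:**
> - *Imputation.* Draw $z'$ from $p_\theta(\cdot\mid y)$.
> - *Estimation.* Set $\theta'=\hat\theta(z')$.
> - *Adjustment.* Replace $(z,\theta)$ by $(z',\theta')$ with probability
> $$\min\Big\{1,\ \frac{G(z,\theta')\,G(z',\theta')}{G(z,\theta)\,G(z',\theta)}\Big\}. \tag{3}$$

The last step compares how well the two estimates fit the old and new imputations together. For a StoNet, it requires only residual sums of squares and penalties.

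We call a model *Gaussian linear* if $z_i\sim N(b_i+X_i\theta,\Sigma_i)$ with known $b_i$, $X_i$ and $\Sigma_i\succ0$, and the law of $y_i$ given $z_i$ is free of $\theta$ but otherwise arbitrary. Examples include probit regression, nonlinear mixed models with known variance components, and, conditionally on the inputs, deep StoNets in which only the first layer is trained.

**Theorem 1.** *Suppose that $C_y=\int G(z,\hat\theta(z))\,Q(\hat\theta(z))\,dz$ is finite.*

*(i) Algorithm 1 is reversible with respect to*
$$
\pi(dz)=C_y^{-1}\,G(z,\hat\theta(z))\,Q(\hat\theta(z))\,dz, \tag{4}
$$
*and it converges to $\pi$ in total variation from every initial value.*

*(ii) Suppose the model is Gaussian linear, the penalty is a positive definite quadratic, and $\hat\theta(z)$ maximizes $G(z,\cdot)$. Then the ratio in (3) equals one. Hence (4) is the stationary law of stochastic EM itself.*

**Remark 1.** In case (ii), let $-H$ be the Hessian of $\log G(z,\cdot)$, and let $\nu$ be the image of $G(z,\hat\theta(z))\,dz$ under $\hat\theta$. The stationary law of the parameter is proportional to $Q(\theta)\,\nu(d\theta)$, where
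$$Q(\theta)=\int e^{-(\theta-t)^\top H(\theta-t)/2}\,\nu(dt).$$
It is therefore the posterior multiplied by a deconvolution of itself. When the deconvolution has little effect, the algorithm approximately samples the square of the posterior.

### 3.2 Global Consistency

We use two assumptions, both of which can be checked in the complete-data model. Fix $\delta\in(0,1)$.

**Assumption 1.** There are a constant $a$, a countable parameter set $\tilde\Theta$, and numbers $c(\cdot)$ with $\sum_{\tilde\Theta}e^{-c}\le1$ such that the following holds. For each $\theta$, there is a finitely supported random variable $\tilde\theta\in\tilde\Theta$ satisfying, for all $(y,z)$,
$$
\log p_\theta(y,z)-\mathbb E\log p_{\tilde\theta}(y,z)+2n\,\mathbb E h^2(\theta,\tilde\theta)+2\,\mathbb E c(\tilde\theta)\le \operatorname{pen}(\theta)+a .
$$

**Assumption 2.** There are a constant $b$ and a set $\mathcal T$ of probability at least $1-\delta/4$ under $p_{\theta^*}$ such that
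$$
G(z',\hat\theta(z))\ge e^{-b}\,p_{\theta^*}(y,z')\qquad\text{whenever }(y,z),(y,z')\in\mathcal T .
$$

Assumption 1 says that the penalty pays for describing a rounded parameter. Assumption 2 says that the estimator fits well when the complete data come from the true model. It imposes nothing on imputations made at other parameter values.

**Theorem 2.** *Under Assumptions 1 and 2, with probability at least $1-\delta$ over $y$, we have $C_y<\infty$ and*
$$
\int e^{\,nh^2(\hat\theta(z))}\,\pi(dz)\le(3/\delta)^4e^{2a+2b}.
$$
*In particular, $\mathbb E_\pi h^2\le\{2a+2b+4\log(3/\delta)\}/n$.*

For StoNets, both assumptions reduce to calculations for linear regression. Put
$$\tau=\sqrt{2n\log(32D^2/\delta)},\qquad R_v=\|\theta_v^*\|_1 .$$

**Corollary 1.** *Consider the StoNet (2), with any depth and widths. Each of the following holds with probability at least $1-\delta$.*

*(i) Let $\operatorname{pen}(\theta)=2\tau\|\theta\|_1$, and let $\hat\theta(z)$ maximize $G(z,\cdot)$, so that each neuron is fitted by the Lasso. Then*
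$$
\mathbb E_\pi h^2\le\frac{32\tau}{n}\sum_vR_v(1+R_v)+\frac{4+4\log(3/\delta)}{n}.
$$

*(ii) Suppose that $\|\theta^*\|_0\le s$ and $\|\theta^*\|_\infty\le R$, where $s\ge1$. Let $\hat\theta$ be any estimator that, on complete data from $p_{\theta^*}$ and with probability at least $1-\delta/8$, satisfies*
$$\|\hat\theta\|_0\le s,\qquad \sum_v\|\hat\theta_v-\theta_v^*\|_1^2\le r^2\le1 .$$
*In (3), use $\operatorname{pen}(\theta)=4\sum_{j:\theta_j\ne0}\log\{3D(1+\sqrt n|\theta_j|)\}$. Then, for an absolute constant $C$,*
$$
\mathbb E_\pi h^2\le2r^2+\frac{Cs\log\{nD(R+2)/\delta\}}{n}.
$$

Part (i) uses a penalty level of order $\sigma_v\sqrt{n\log D}$ on the original scale, as in Sun and Liang (2025). It needs no contraction, identifiability or eigenvalue condition, and the size of the fitted network enters only through $\log D$. Part (ii) transfers the rate of any sparse regression method to the deep model.

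These bounds apply directly to prediction. Take a $1-\alpha$ prediction set from the fitted conditional law at each input. The absolute error of its conditional coverage, averaged over a new input, is at most the total variation distance, and hence at most $\sqrt2\,h$.

**Corollary 2.** *In the setting of Theorem 1(ii), fix the dimension, the penalty and $\theta^*$, and suppose that the matrices $\Sigma_i^{-1/2}X_i$ are uniformly bounded. Then the stationary law of unadjusted stochastic EM exists with probability tending to one, and $\mathbb E_\pi h^2=O_P(\log n/n)$.*

### 3.3 When the Adjustment Can Be Omitted

Let $\mathcal F$ be a minimal natural exponential family with open natural parameter space. An *affine submodel* restricts the natural parameter to an affine subspace. After reduction to its sufficient statistic, it has the form $e^{\theta^\top z-A(\theta)}m(dz)$. The $z_i$ are i.i.d. from this submodel, and an *observation mechanism* is a law of $y_i$ given $z_i$ that is free of $\theta$.

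To make the estimation step well defined, fix any conjugate penalty $n_0\{A(\theta)-\theta^\top\bar\mu\}$, where $n_0>0$ and $\bar\mu$ lies in the mean parameter space. We call stochastic EM *globally consistent* if, with probability tending to one, it converges to a stationary law $\pi_n$, and $\pi_n(h>\epsilon)\to0$ in probability for every $\epsilon>0$.

**Theorem 3.** *Suppose that the support of $\mathcal F$ has at least three points. Stochastic EM is globally consistent for every affine submodel, true parameter and observation mechanism if and only if $\mathcal F$ is a Gaussian family with fixed covariance.*

*More precisely, for any other $\mathcal F$ there are a one-dimensional submodel, a true value $\theta^*$, a function $g$ with values in $[1/4,3/4]$, and constants $\eta,c>0$ with the following property. Suppose each $z_i$ is observed with probability $\eta$ and is otherwise replaced by a Bernoulli$(g(z_i))$ report. Then almost surely, for all large $n$, stochastic EM converges from every initial value to a unique stationary law $\pi_n$, and*
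$$
\pi_n(|\theta-\theta^*|\le c)\le e^{-cn}.
$$

The model in the second statement is correctly specified. Because a fixed fraction of the data is fully observed, it is also identifiable and has positive Fisher information. The failure occurs even if the algorithm is started at $\theta^*$.

**Remark 2.** In an exponential family, the logarithm of the ratio in (3) is
$$(n+n_0)\{\mathrm{KL}(\theta'\|\theta)-\mathrm{KL}(\theta\|\theta')\},$$
where the divergences refer to one complete observation. Without the adjustment, the chain accepts too many moves toward parameters at which the complete data have smaller variance. Along a path between two maxima, this bias adds up to order $n$ and can outweigh the difference in log-likelihood.

### 3.4 Confidence Intervals for StoNets

We now fix a StoNet architecture and let $n\to\infty$. We run Algorithm 1 with $\operatorname{pen}(\theta)=\lambda\|\theta\|_2^2/2$ for fixed $\lambda>0$, and with $\hat\theta(z)$ the ridge estimator. Let $H(z)$ be block diagonal with blocks $\Phi_v^\top\Phi_v+\lambda I$. Let $\Gamma$ be the finite group of permutations and sign changes of hidden neurons that preserve the model.

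**Assumption 3.**

1. The images of $\theta^*$ under $\Gamma$ are distinct, and the observed-data Fisher information has an inverse $V$.
2. The function $Q$ has a maximizer $\bar\theta_n$ with $\sqrt n(\bar\theta_n-\theta^*)\Rightarrow N(0,V)$. Moreover, $Q(\bar\theta_n+u/\sqrt n)/Q(\bar\theta_n)\to e^{-u^\top V^{-1}u/2}$ locally uniformly, in probability.
3. The density $Q/\int Q$ is within $o_P(1)$ in total variation of the uniform mixture of the $\Gamma$-images of $N(\bar\theta_n,V/n)$.

These are the usual large-sample properties of a regular likelihood. They do not concern the algorithm, and they allow spurious local maxima. Let $W\preceq V$ be the inverse of the complete-data information, and put
$$B=(V-W)(2V-W)^{-1}V .$$

Let $f(\theta)$ be a continuously differentiable, $\Gamma$-invariant quantity, such as the mean response at a test point. Assume that its gradient $\dot f$ at $\theta^*$ is nonzero. Under $\pi$, define

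- $m_n$ as the median of $f(\hat\theta(z))$;
- $s_n$ as its interquartile range divided by that of $N(0,1)$;
- $w_n$ as the median of $\nabla f(\hat\theta(z))^\top H(z)^{-1}\nabla f(\hat\theta(z))$.

All three can be estimated from one long run.

**Theorem 4.** *Under Assumption 3, $\sqrt n\{m_n-f(\theta^*)\}\Rightarrow N(0,\dot f^\top V\dot f)$. In probability, $ns_n^2\to\dot f^\top B\dot f$ and $nw_n\to\dot f^\top W\dot f$. Moreover,*
$$
V\preceq2B+W\preceq(4-2\sqrt2)V .
$$
*Consequently, with $c_\alpha$ the upper $\alpha/2$ normal quantile, the interval*
$$m_n\pm c_\alpha\sqrt{2s_n^2+w_n}$$
*has limiting coverage at least $1-\alpha$ for $f(\theta^*)$. Its limiting length is at most $1.083$ times that of the efficient Wald interval.*

The matrix $B$ agrees with the local variance of stochastic EM found by Nielsen (2000); see also Wang and Robins (1998). Here it follows from (4), with no assumption that the chain stays near the truth. The term $w_n$ propagates the neuron-wise regression variances, as does the recursion of Sun and Liang (2025). On its own, it omits the missing information $V-W$. The variation between iterates supplies what is missing once it is counted twice.

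## 4 An Illustrative Example

The proof of Theorem 3 uses two maxima of nearly equal height. The following example needs no such tuning.

Let $z_i$ be the mean square of four independent $N(0,x)$ variables, where the noise variance $x$ is unknown. Thus $z_i$ is gamma with shape 2 and mean $x$. We observe only
$$y_i=\max(z_i,1/z_i).$$
The model is identifiable, because $\Pr(y_i>t)\sim2/(xt)^2$ as $t\to\infty$. Unpenalized stochastic EM imputes $z_i\in\{y_i,1/y_i\}$ and sets $x'=n^{-1}\sum_iz_i$. This is a finite chain with positive transition probabilities, so it converges to a unique stationary law $\pi_n$.

**Proposition 1.** *If the true variance $x^*$ is sufficiently large, then almost surely, for all large $n$,*
$$\pi_n(x>\sqrt{x^*})\le(x^*)^{-n}.$$

In the long run, the algorithm underestimates the noise variance by a factor of at least $\sqrt{x^*}$. The bound on the chance of doing better decreases exponentially with the sample size.

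## 5 Conclusion

The ergodicity of stochastic EM does not make it consistent. Among exponential families with at least three support points, consistency holds universally only for Gaussian complete data with known covariance. One accept–reject step gives an explicit stationary law in general and transfers complete-data guarantees to latent variable models, including sparse deep StoNets.

These results describe long-run behavior and give no bound on the mixing time, which can be exponential in $n$. They also leave open whether unadjusted IRO can fail for a StoNet in which all layers are trained and all noise variances are known.

## Appendix: Theoretical Proofs

### A.1 Proof of Theorem 1

Write $\theta=\hat\theta(z)$ and $\theta'=\hat\theta(z')$. The proposal density is $k(z,z')=G(z',\theta)/Q(\theta)$. Therefore
$$
\pi(z)k(z,z')=C_y^{-1}G(z,\theta)G(z',\theta),
$$
and (3) is the Metropolis–Hastings acceptance probability for $\pi$. The proposal density and the acceptance probability are positive on the common support, so the chain is irreducible and aperiodic. Such a Metropolis–Hastings chain converges in total variation from every state (Tierney, 1994, Theorem 1 and Corollary 2).

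In case (ii), $\log G(z,\cdot)$ is quadratic, with a Hessian $-H$ that does not depend on $z$. Hence both $G(z,\theta')/G(z,\theta)$ and $G(z',\theta)/G(z',\theta')$ equal $e^{-(\theta-\theta')^\top H(\theta-\theta')/2}$. ∎

### A.2 Proof of Theorem 2

We have $h^2(\theta)\le2h^2(\theta,\tilde\theta)+2h^2(\tilde\theta)$. Assumption 1 and Jensen's inequality therefore give, for all $\theta$ and $(y,z)$,
$$
G(z,\theta)e^{nh^2(\theta)}\le e^a\sum_{t\in\tilde\Theta}p_t(y,z)e^{-2c(t)+2nh^2(t)} .
$$
Put $T(y)=\sum_tL(t)e^{-2c(t)+2nh^2(t)}$. Integrating with $\theta$ fixed gives $\sup_\theta Q(\theta)\le e^aT(y)$. Integrating with $\theta=\hat\theta(z)$ then gives
$$
\int e^{nh^2(\hat\theta(z))}G(z,\hat\theta(z))Q(\hat\theta(z))\,dz\le e^{2a}T(y)^2. \tag{5}
$$
By subadditivity of the square root and (1),
$$\mathbb E\sqrt{T(y)/L(\theta^*)}\le\sum_te^{-c(t)}\le1 .$$
Thus $T(y)\le(2/\delta)^2L(\theta^*)$ with probability at least $1-\delta/2$. On this event, $C_y$ is finite.

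By Markov's inequality, $\Pr(\mathcal T\mid y)\ge1/2$ with probability at least $1-\delta/2$. Write
$$
C_y=\iint G(z,\hat\theta(z))\,G(z',\hat\theta(z))\,dz\,dz'
$$
and restrict both integrals to $\mathcal T$. Assumption 2 applies to both factors, so $C_y\ge e^{-2b}L(\theta^*)^2/4$. Dividing (5) by this bound gives $64\delta^{-4}e^{2a+2b}$. The last assertion follows from Jensen's inequality. ∎

### A.3 Proof of Corollary 1

*Verification of Assumption 1.* Let $\tilde\Theta=\epsilon\mathbb Z^D$ and
$$c(\epsilon k)=1+\sum_{j:k_j\ne0}\log(4Dk_j^2).$$
Then $\sum e^{-c}\le e^{-1}(1+1/D)^D\le1$, and $c(\epsilon k)\le1+\|k\|_1\log(4D)$.

Round the coordinates of $\theta$ independently and without bias to neighboring grid points. This gives
$$\mathbb E|\tilde\theta_j|=|\theta_j|,\qquad \operatorname{Var}\tilde\theta_j\le\min\{\epsilon|\theta_j|,\epsilon^2/4\}.$$
Up to terms free of $\theta$, we have $\log p_\theta=-\frac12\sum_v\|Y_v/\sigma_v-\Phi_v\theta_v\|^2$. Every column of $\Phi_v$ has squared norm at most $n$. Hence, for every $(y,z)$,
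$$
\log p_\theta-\mathbb E\log p_{\tilde\theta}\le\frac n2\sum_j\operatorname{Var}\tilde\theta_j .
$$
Averaging under $p_\theta$ and using (1) gives the same bound for $2n\mathbb Eh^2(\theta,\tilde\theta)$. The left side of Assumption 1 is therefore at most $n\sum_j\operatorname{Var}\tilde\theta_j+2\mathbb Ec(\tilde\theta)$.

For (i), take $\epsilon=\sqrt{2\log(4D)/n}$. The bound is at most $2+\sqrt{8n\log(4D)}\,\|\theta\|_1$.

For (ii), take $\epsilon=n^{-1/2}$. The bound is at most
$$2+\sum_{j:\theta_j\ne0}\{1/4+2\log(4D)+4\log(1+\sqrt n|\theta_j|)\}.$$
In both cases, Assumption 1 holds with $a=2$.

*Verification of Assumption 2.* Define $e_v$ by (2) at $\theta^*$. Let $\mathcal T_0$ be the event that, for every $v$, all entries of $\Phi_v^\top e_v$ and of $\Phi_v^\top\Phi_v-\mathbb E\Phi_v^\top\Phi_v$ are at most $\tau$ in absolute value. Under $p_{\theta^*}$, the vector $e_v$ is independent of $\Phi_v$, and the rows of $\Phi_v$ are independent. Gaussian and Hoeffding bounds give
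$$\Pr(\mathcal T_0^c)\le4D^2e^{-\tau^2/(2n)}=\delta/8 .$$

Take $(y,z),(y,z')\in\mathcal T_0$. Put $\Delta=\hat\theta(z)-\theta^*$, and let $\Phi_v'$ be the design formed from $z'$. Then
$$
\log\frac{p_{\theta^*}(y,z')}{G(z',\hat\theta(z))}\le\sum_v\Big\{\tfrac12\|\Phi'_v\Delta_v\|^2+\tau\|\Delta_v\|_1\Big\}+\operatorname{pen}(\hat\theta(z)). \tag{6}
$$

For (i), comparing the Lasso objective at $\hat\theta_v$ and at $\theta_v^*$ gives
$$\tfrac12\|\Phi_v\Delta_v\|^2+\tau\|\hat\theta_v\|_1\le3\tau R_v .$$
Thus $\|\hat\theta_v\|_1\le3R_v$ and $\|\Delta_v\|_1\le4R_v$. The two Gram matrices differ entrywise by at most $2\tau$, so $\frac12\|\Phi'_v\Delta_v\|^2\le3\tau R_v+16\tau R_v^2$. We may take $\mathcal T=\mathcal T_0$ and $b=\tau\sum_v(13R_v+16R_v^2)$.

For (ii), let $\mathcal T$ be the intersection of $\mathcal T_0$ and the event in the statement. We have $\|\Phi_v'\Delta_v\|^2\le n\|\Delta_v\|_1^2$, and at most $2s$ of the vectors $\Delta_v$ are nonzero. Hence (6) is at most
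$$
\frac{nr^2}{2}+\tau r\sqrt{2s}+\operatorname{pen}(\hat\theta)\le nr^2+\frac{s\tau^2}n+4s\log\{3D(1+\sqrt n(R+1))\}.
$$
Theorem 2 gives both conclusions. ∎

### A.4 Proof of Corollary 2

Let $d$ be the dimension. Use the preceding rounding with $\epsilon=n^{-1/2}$. The first three terms in Assumption 1 sum to $O(1)$, uniformly in $\theta$. Since a positive definite quadratic dominates a logarithm, the assumption holds with $a=O(\log n)$.

Under $p_{\theta^*}$, we have $\operatorname{Cov}\hat\theta(z)\preceq H^{-1}$. The event
$$\mathcal T=\{\|H^{1/2}(\hat\theta-\mathbb E\hat\theta)\|^2\le4d/\delta\}$$
therefore has probability at least $1-\delta/4$. For two points of $\mathcal T$,
$$
G(z',\hat\theta(z))=G(z',\hat\theta(z'))\,e^{-\|H^{1/2}(\hat\theta(z)-\hat\theta(z'))\|^2/2}\ge G(z',\theta^*)e^{-8d/\delta}.
$$
Apply Theorem 2 with $b=\operatorname{pen}(\theta^*)+8d/\delta$, followed by Theorem 1(ii). ∎

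### A.5 A Lemma on Monotone Chains

**Lemma 1.** *Let $(x_t)$ be a Markov chain on an interval, with a stochastically increasing kernel and a stationary law $\pi$. Let $u<v$, and let $F$ be positive and nondecreasing, with $\mathbb E_xF(x_1)\le F(x)$ on $[u,v]$. Suppose that $S\subset(v,\infty)$ and that $\Pr_x(x_T\le u)\ge p>0$ for all $x\in S$. Then*
$$\pi(S)\le \frac{T\,F(u)}{p\,F(v)}.$$

*Proof.* For $x\le u$, monotonicity gives $\mathbb E_xF(x_1)\le F(u)$. From then on, $F(x_t)$ is a supermartingale until the chain leaves $(u,v]$. An excursion from $(-\infty,u]$ therefore exceeds $v$ with probability at most $F(u)/F(v)$.

From any state, the expected number of visits to $S$ before entering $(-\infty,u]$ is at most $T/p$. To see this, split those visits into trials of length $T$ that begin in $S$. Each trial ends in $(-\infty,u]$ with probability at least $p$.

Counting visits during $m$ stationary steps gives $m\pi(S)\le\{1+mF(u)/F(v)\}T/p$. Divide by $m$ and let $m\to\infty$. ∎

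### A.6 Proof of Theorem 3

Affine submodels of a Gaussian location family are Gaussian linear, and their conjugate penalties are quadratic. Corollary 2 proves sufficiency. Suppose from now on that $\mathcal F$ is not such a family.

*Step 1: construction.* The cumulant function is not quadratic, so its third derivative is nonzero at some point. Choose a direction in which the third directional derivative is positive and three support points have distinct projections. This gives a one-dimensional submodel with at least three support points and $A'''(\theta_0)>0$.

Put $\mu=A'(\theta_0)$. The functions $z-\mu$ and $(z-\mu)^2-A''(\theta_0)$ are linearly independent on the support. Hence there is a function $g$, with values in $[1/4,3/4]$ and equal to $1/2$ outside a compact set, such that $q(\theta)=\mathbb E_\theta g(z)$ satisfies
$$q'(\theta_0)=0,\qquad q''(\theta_0)\ne0 .$$
Choose $\theta_-<\theta_0<\theta_+$ with $q(\theta_-)=q(\theta_+)=:q^*$. Take them so close to $\theta_0$ that $A'''>0$ on $[\theta_-,\theta_+]$ and $q'$ has no other zero there. Set $\theta^*=\theta_+$ and
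$$
\ell(\theta)=q^*\log q(\theta)+(1-q^*)\log\{1-q(\theta)\}.
$$
Then $\ell'<0$ on $(\theta_-,\theta_0)$ and $\ell'>0$ on $(\theta_0,\theta_+)$, and $\ell'$ vanishes at all three points. Put $\beta=\ell(\theta_\pm)-\ell(\theta_0)>0$.

*Step 2: the chain.* We use the mean parameter $x=A'(\theta)$, with inverse $\theta(x)$. Write $x_-,x_\circ,x_+$ for the images of $\theta_-,\theta_0,\theta_+$. With $N=n+n_0$, the update is
$$x'=\Big(\sum_iz_i+n_0\bar\mu\Big)\Big/N .$$
Let $\ell_n=N^{-1}\log Q$, omitting factors free of $\theta$, and put $\Lambda_n=A+\ell_n$. Direct integration gives
$$
\mathbb E_xe^{Ntx'}=\exp\big[N\{\Lambda_n(\theta(x)+t)-\Lambda_n(\theta(x))\}\big]. \tag{7}
$$
The transition laws are exponential tilts of one another. They are therefore mutually equivalent, continuous in $x$, and stochastically increasing.

To see that a stationary law exists, note that $x'$ lies in a fixed closed, possibly unbounded, interval contained in the mean parameter space. If $|x|\to\infty$, openness of the natural parameter space implies that the law of $z_i$ leaves every compact set. Thus $q\to1/2$. Also $\mathbb E|z_i|=|x|+O(1)$, because the opposite tail decreases stochastically. Since $g=1/2$ outside a compact set,
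$$\mathbb E_x|x'|\le\{n/N+o(1)\}|x|+O(1).$$
As $n/N<1$, the Krylov–Bogolyubov argument gives a stationary law $\pi_n$. Equivalence of the transition laws gives uniqueness and convergence from every state, by Doob's theorem (Kulik and Scheutzow, 2015).

In Steps 3–5, consider any sequence of datasets with $n\to\infty$ and $\ell_n\to\ell$ locally uniformly.

*Step 3: the cost of reversing a move.* The function $\Lambda=A+\ell$ is a convex combination of the log-Laplace transforms of $g\,dm$ and $(1-g)\,dm$. Hence $\Lambda''>0$. The limiting EM map
$$M(x)=\Lambda'(\theta(x))=x+\ell'(\theta(x))$$
is increasing and fixes $x_-,x_\circ,x_+$. It moves points left on $(x_-,x_\circ)$ and right on $(x_\circ,x_+)$.

Let $\Lambda^*$ and $A^*$ denote Legendre transforms, and define
$$
I(x,w)=\Lambda^*(w)-\theta(x)w+\Lambda(\theta(x)).
$$
This function is continuous and nonnegative for $x,w$ in a neighborhood of $[x_-,x_+]$. It vanishes exactly when $w=M(x)$. For such $x$ and $w$,
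$$
\Pr\nolimits_x(x'\ge w)\le e^{-NI(x,w)+o(N)}\quad\text{if }w\ge M(x), \tag{8}
$$
$$
\Pr\nolimits_x(x'\le w)\ge e^{-NI(x,w)-o(N)}. \tag{9}
$$
Inequality (8) is Chernoff's bound applied to (7), and it is uniform on compact sets. For (9), tilt to the parameter $(\Lambda')^{-1}(w-\kappa)$, under which $x'\to w-\kappa$ in probability. Then change measure and let $\kappa\downarrow0$.

Put
$$
K(w,x)=A^*(w)-\theta(x)w+A(\theta(x)),\qquad U(x)=\Lambda^*(x)-A^*(x)-\ell(\theta(x)).
$$
Since $I(x,w)=K(w,x)+(\Lambda^*-A^*)(w)+\ell(\theta(x))$, we obtain
$$
I(x,w)-I(w,x)=U(w)-U(x)+\gamma(x,w), \tag{10}
$$
where
$$
\gamma(x,w)=K(w,x)-K(x,w)=\int_x^w\frac{x+w-2t}{A''(\theta(t))}\,dt .
$$
The denominator is strictly increasing on $[x_-,x_+]$. Thus $\gamma(x,w)>0$ whenever $x_-\le x<w\le x_+$.

At a fixed point of $M$, we have $U=-2\ell$. Hence $U(x_\circ)-U(x_\pm)=2\beta$. Finally, on $(x_-,x_\circ)$,
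$$U'(x)=(\Lambda')^{-1}(x)-\theta(x)-\ell'(\theta(x))\theta'(x)>0 .$$

*Step 4: leaving the wrong maximum.* Fix a small $\epsilon>0$, and set $u=x_-+\epsilon$ and $v=x_\circ-\epsilon$. Let $\Psi=(1-\epsilon)U$ on $[x_-,x_\circ]$, extended continuously by constants on both sides. Then
$$
\mathbb E_xe^{N\Psi(x')}=e^{N\Psi(x_-)}+\int_{x_-}^{x_\circ}N\Psi'(w)e^{N\Psi(w)}\Pr\nolimits_x(x'>w)\,dw .
$$
For $x\in[u,v]$ and $w\in[x_-,x_\circ]$, consider the continuous function
$$\Psi(w)-\Psi(x)-I(x,w)\mathbf 1\{w\ge M(x)\}.$$
It is negative for $w<x$, since $\Psi$ is strictly increasing. For $w\ge x>M(x)$, identity (10) bounds it by $-\epsilon I(x,w)<0$. Compactness and (8) show that, for large $n$, the function $F=e^{N\Psi}$ satisfies the drift condition of Lemma 1. Moreover,
$$
N^{-1}\log\{F(v)/F(u)\}=2\beta+o_\epsilon(1), \tag{11}
$$
where $o_\epsilon(1)\to0$ as $\epsilon\to0$.

*Step 5: leaving the true maximum.* Let $w_0=x_\circ+\epsilon$ and $w_{t+1}=M(w_t)$. This sequence increases to $x_+$. Stop at the first $k$ with $w_k\ge x_+-\epsilon$. By (10), the reversed orbit has cost
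$$
\sum_{t<k}I(w_{t+1},w_t)=U(w_0)-U(w_k)-\sum_{t<k}\gamma(w_t,w_{t+1}).
$$
Fix $\bar x\in(x_\circ,x_+)$, independently of $\epsilon$. For small $\epsilon$, the orbit visits $[\bar x,M(\bar x)]$ before time $k$. The last sum is therefore at least
$$\gamma_0=\min_{w\in[\bar x,M(\bar x)]}\gamma(w,M(w))>0,$$
which does not depend on $\epsilon$.

Now follow the path
$$x_++\epsilon,\ w_k,\ w_{k-1},\ \dots,\ w_0,\ x_\circ-\epsilon,$$
and then iterate $M$ until the path falls below $u$. The two connecting moves cost $o_\epsilon(1)$, and the final moves cost zero. The total length $T$ does not depend on $n$.

Let $S=[x_+-\epsilon,x_++\epsilon]$. By monotonicity and (9), a chain started in $S$ stays at or below this path with probability at least $p$, where
$$-N^{-1}\log p\le2\beta-\gamma_0+o_\epsilon(1)+o(1).$$
Combining this with (11) and Lemma 1, and fixing $\epsilon$ sufficiently small, gives
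$$
\limsup N^{-1}\log\pi_n(S)\le-\gamma_0/2. \tag{12}
$$

*Step 6: identifiability.* Locally uniform convergence is metrizable, and (12) holds along every sequence with $\ell_n\to\ell$. There is therefore a neighborhood $\mathcal U$ of $\ell$ such that $\pi_n(S)\le e^{-\gamma_0N/4}$ whenever $\ell_n\in\mathcal U$ and $n$ is large.

Under the stated observation mechanism, the strong law gives
$$\ell_n(\theta)\to(1-\eta)\ell(\theta)+\eta\{\theta x_+-A(\theta)\}$$
locally uniformly, almost surely. For a small fixed $\eta>0$, this limit lies in the interior of $\mathcal U$. This proves the exponential bound.

The fully observed fraction gives
$$h^2(\theta)\ge\eta\Big[1-e^{A((\theta+\theta^*)/2)-A(\theta)/2-A(\theta^*)/2}\Big].$$
By strict convexity of $A$, this is bounded away from zero for $|\theta-\theta^*|\ge c$. Hence global consistency fails. ∎

### A.7 Proof of Theorem 4

Let $\Pi$ be the probability law on $(\theta,z)$ proportional to $G(z,\theta)$. Under $\Pi$, the conditional law of $\theta$ given $z$ is $N(\hat\theta(z),H(z)^{-1})$. Integrating out $\theta$ and comparing with (4) gives
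$$
\frac{d\pi}{d\Pi}(z)\ \propto\ \omega(z):=\det\{H(z)/n\}^{1/2}\,\frac{Q(\hat\theta(z))}{Q(\bar\theta_n)} . \tag{13}
$$
The features are bounded, so $H\preceq CnI$ and $\omega$ is bounded. For the same reason, the Gaussian mixture density $Q/\int Q$ is at most $Cn^{D/2}$.

Apply this last bound at $\theta^*$. For any complete-data event $E_n$ and fixed $R$, Fubini's theorem gives
$$
\mathbb E\,\Pi\big(\|\theta-\theta^*\|\le R/\sqrt n,\ E_n\big)\le Cn^{D/2}\int_{\|\theta-\theta^*\|\le R/\sqrt n}\Pr\nolimits_\theta(E_n)\,d\theta .
$$
Take $E_n=\{\|H/n-W^{-1}\|>\epsilon\}$. The right side tends to zero by Chebyshev's inequality and the continuity in $\theta$ of the complete-data information. Thus $H/n\to W^{-1}$ on the component of $\Pi$ near $\theta^*$. By symmetry and Assumption 3, $\theta-\hat\theta(z)\to0$ under $\Pi$.

The law $\Pi$, the weight $\omega$ and the reported statistics are all $\Gamma$-invariant. Up to $o_P(1)$, we may therefore condition on $\hat\theta(z)$ lying in a small fixed ball about $\theta^*$. This conditioning does not change the law of $\theta$ given $z$. With $u_n=\sqrt n\{\hat\theta(z)-\bar\theta_n\}$,
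$$
\sqrt n(\theta-\bar\theta_n)=u_n+(H/n)^{-1/2}\xi,\qquad\xi\sim N(0,I)\text{ independent of }z .
$$
The left side converges to $N(0,V)$. Taking characteristic functions shows that $u_n$ converges to $N(0,V-W)$, weakly in probability.

By Assumption 3, the bounded weight $\omega$ differs by $o_P(1)$ from a positive constant times $e^{-u_n^\top V^{-1}u_n/2}$. Under $\pi$, the limit of $u_n$ is therefore $N(0,B)$. The delta method and convergence of quantiles give the limits of $m_n$, $s_n$ and $w_n$.

Finally, choose coordinates in which $W=I$ and $V$ is diagonal. A diagonal entry $v\ge1$ of $V$ corresponds to the entry $v(v-1)/(2v-1)$ of $B$. The ratio of the corresponding entries of $2B+W$ and $V$ is
$$
1+\frac{v-1}{v(2v-1)}\in[1,\,4-2\sqrt2],
$$
with the maximum attained at $v=1+1/\sqrt2$. Since $\sqrt{4-2\sqrt2}<1.083$, the result follows. ∎

### A.8 Proof of Proposition 1

At state $x$, the odds of $z_i=y_i$ against $z_i=1/y_i$ are $y_i^4e^{-2(y_i-1/y_i)/x}$. They increase with $x$ and are at most $y_i^4$. The kernel is therefore stochastically increasing. From every state, the chain moves to $\underline x=n^{-1}\sum_i1/y_i$ with probability at least $p=\prod_i(1+y_i^4)^{-1}$.

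The formula for the odds also gives
$$\mathbb E_xe^{1.8z_i/x}\le e^{2/(xy_i)}\big(1+y_i^4e^{-0.2y_i/x}\big).$$
We have $4\log t\le1.8t-0.8$ for all $t>0$. Hence, for $x\le\sqrt{x^*}$,
$$
\mathbb E_x(x'/x)^{4n}\le\exp\{n(-0.8+2\underline x/x+\epsilon_n)\},\qquad \epsilon_n=\frac1n\sum_i\log\big(1+y_i^4e^{-0.2y_i/\sqrt{x^*}}\big).
$$

The almost sure limit of $\epsilon_n$ tends to zero as $x^*\to\infty$. Indeed, the summand is uniformly negligible when $y_i\ge(x^*)^{3/4}$. On the complement, which has probability at most $2/\sqrt{x^*}$, it is $O(\log x^*)$. We may therefore assume that $\epsilon_n\le0.3$ for all large $n$.

Lemma 1 now applies with $F(x)=x^{4n}$, $u=4\underline x$, $v=\sqrt{x^*}$, $S=(v,\infty)$ and $T=1$. Since $\mathbb E(1/y_i)\le2/x^*$ and $\mathbb Ey_i\le x^*+2/x^*$, we have almost surely
$$
\limsup_n\frac1n\log\pi_n(x>\sqrt{x^*})\le4\log\frac{8}{(x^*)^{3/2}}+\log2+4\log\Big(x^*+\frac2{x^*}\Big).
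$$
The right side is $-2\log x^*+O(1)$, which is less than $-\log x^*$ for large $x^*$. ∎
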